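# THE CRITICAL FRACTION OF OBSERVED NODES FOR COMMUNITY INFERENCE FROM GRAPH SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many nodes must be observed before communities can be inferred from graph signals? We study weak recovery in the sparse symmetric two-community stochastic block model, with signals produced by a graph filter of fixed order $T$ and recorded on a random fraction $\rho$ of the nodes. We find an explicit critical fraction $\rho^\star$. If $\rho\le\rho^\star$, no method beats random guessing, whatever the filter and the number of samples. If $\rho>\rho^\star$ and links fail independently between recording epochs, a polynomial-time method succeeds from polylogarithmically many signals. It needs white excitations, the block model parameters, and a generic non-cancellation condition on the unknown filter. For a small-step diffusion over links that never fail, $\rho^\star$ is still exact when $T=1$, but strictly more nodes are needed when $T\ge2$. Link failures therefore help. All results cover both blind and semi-blind inference.

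***Index Terms*—** graph signal processing, community inference, hidden nodes, Kesten–Stigum threshold

## 1. INTRODUCTION

Social and biological networks are usually seen through the signals they carry, and often only at some of their nodes. Wai, Eldar, Ozdaglar and Scaglione [1] proposed to infer communities directly from such partial observations. They posed a *blind* task for the observed nodes and a *semi-blind* task that extends the partition to hidden nodes. They bounded the error of a spectral method for low-pass filters, and found in simulations that observing 20–30% of the nodes gave reasonable semi-blind performance. This raises the question of what fraction the best possible method needs.

The journal version [2] gives sufficient conditions, again for low-pass filters. With all nodes observed, block models can be recovered from signals when degrees are at least logarithmic [3], or when the graph is redrawn for each sample [4]. The work surveyed in [5] recovers the edges among observed nodes. When a sparse graph is given in full, the limit is the Kesten–Stigum threshold, predicted in [6] and proved in [7–9]. Direct access to sampled edges or neighborhoods is studied in [10–12]. To our knowledge, the critical fraction of observed nodes has not been determined for graph signals on sparse networks. Low-pass arguments do not apply to them, because their Laplacians have linearly many zero eigenvalues.

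This paper makes three contributions for two symmetric communities of constant average degree. First, we derive an explicit fraction $\rho^\star$ at or below which every filter of order $T$ fails. Second, we attain $\rho^\star$ efficiently for non-cancelling filters on intermittently active links. This gives an exact Kesten–Stigum threshold with hidden nodes. Third, for a small-step diffusion on static links, we show that $\rho^\star$ is attained if and only if $T=1$, and we bound the loss when $T\ge2$.

Several ideas are borrowed. The converse uses the reduction to trees of [7], information percolation [13, 14], the renewal structure of random coverings [15], and a local modification in the spirit of [16]. Reading path overlaps from joint failures comes from network tomography [17]. The recovery algorithm builds on path counting [8, 9] and color coding [18, 19].

**Notations.** Boldface denotes vectors and matrices, and "w.h.p." means with probability tending to one as $N\to\infty$. Constants $C$ do not depend on $N$ and may change between lines. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants.

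## 2. SYSTEM MODEL

Fix $d>0$, $0<|\theta|<1$, $\rho\in(0,1)$ and an integer $T\ge1$, and put $\lambda:=d\theta^2$. The nodes $V=\{1,\dots,N\}$ have independent uniform labels $\sigma_u\in\{\pm1\}$. Given the labels, each pair $uv$ is an edge of $G$ independently with probability
$$P_{uv}=d(1+\theta\sigma_u\sigma_v)/N .$$
Each node belongs to $V_{\sf obs}$ independently with probability $\rho$, and otherwise to $V_{\sf hid}$. Let $n=|V_{\sf obs}|$.

Signals are recorded in epochs. In epoch $r$, each edge of $G$ is active independently with a fixed probability $p\in(0,1]$. Let $\boldsymbol S_r$ be the adjacency, Laplacian or Markov matrix of the active graph $G_r$. Each signal of that epoch has the form
$$\boldsymbol y=\boldsymbol H_r\boldsymbol x+\boldsymbol w,\qquad \boldsymbol H_r=\sum_{t=0}^T h_t\boldsymbol S_r^{\,t}. \tag{1}$$
We see its entries on $V_{\sf obs}$ and its epoch. The coefficients are deterministic and may depend on $N$. The excitations $\boldsymbol x$ and noises $\boldsymbol w$ are independent of the labels, the graphs and $V_{\sf obs}$.

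For $p=1$ the links are *static*, and (1) is the graph filter model of [1]. For $p<1$ they are *intermittent*, as in random edge sampling [20]. We consider the two tasks of [1] at the level of weak recovery.

**T1 (blind).** Label $X=V_{\sf obs}$ from the signals.

**T2 (semi-blind).** Label $X=V_{\sf hid}$ from the signals and the hidden–observed block $\boldsymbol A_{\sf h,o}$ of the adjacency matrix of $G$.

The overlap of an estimate is $|\sum_{u\in X}\widehat\sigma_u\sigma_u|/N$. A task is *unsolvable* if the overlap of every estimator tends to zero in probability. It is *solvable* if, for every $\eta>0$, there are $\delta>0$ and an estimator with overlap at least $\delta$ with probability at least $1-\eta$ for large $N$.

Our positive results assume *white excitation*. This means that all entries of all excitations and noises are independent, centered and uniformly sub-Gaussian, and that the excitation entries have variance one.

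**Definition 1.** *The filter is non-cancelling, with exponent $c_0$, if w.h.p. the following holds in each of the first $\lceil\log^2N\rceil$ epochs. All entries of $\boldsymbol H_r\boldsymbol H_r^\top$ have magnitude at most $(\log N)^{c_0}$. The $(i,j)$ entry has magnitude at least $(\log N)^{-c_0}$ whenever $0<\mathrm{dist}_{G_r}(i,j)\le2T$.*

**Proposition 1.** *The following filters are non-cancelling:*

*(a) fixed positive coefficients, with the adjacency or Markov shift;*

*(b) the diffusion $(\boldsymbol I-\alpha\boldsymbol L_r)^T$ with $\alpha=1/\log N$, where $\boldsymbol L_r$ is the Laplacian;*

*(c) Lebesgue-almost every fixed coefficient vector, with the adjacency or Laplacian shift.*

*Proof.* W.h.p. all degrees are at most $\frac12\log N$, which gives the upper bounds. In (a) and (b), $\boldsymbol H_r$ is nonnegative, and its entries at distance at most $T$ are at least $C^{-1}(\log N)^{-T}$. A midpoint of a shortest path from $i$ to $j$ gives the lower bound.

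In (c), the entry is $f_{\boldsymbol z}(\boldsymbol h)=\sum_{s,t}z_{s+t}h_sh_t$ with $z_k=[\boldsymbol S_r^k]_{ij}$. The vector $\boldsymbol z\in\mathbb Z^{2T+1}$ has polylogarithmic norm. It is nonzero because $|z_{\mathrm{dist}(i,j)}|$ counts shortest paths. On a fixed cube, a nonzero integer quadratic form has magnitude at most $\epsilon$ on a set of volume at most $C\sqrt\epsilon$ [21]. By Borel–Cantelli, almost every $\boldsymbol h$ satisfies $|f_{\boldsymbol z}(\boldsymbol h)|\ge c(\boldsymbol h)\|\boldsymbol z\|^{-4T-4}$ for all integer $\boldsymbol z\neq0$, with $c(\boldsymbol h)>0$. ∎

We use the standard local limit of the model [7, 22]. Around a uniform node, it converges to a Poisson($d$) Galton–Watson tree $\mathcal T$ whose nodes are observed independently with probability $\rho$. Given this marked tree, the root label is uniform and the products $\sigma_u\sigma_v$ along edges are independent with mean $\theta$. Averages over $V$ of bounded functions of fixed-radius neighborhoods converge in probability to their expectations on $\mathcal T$.

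A fixed rooted tree with $k$ edges has $d^k$ root-preserving embeddings into $\mathcal T$ in expectation. When summing over paths from the root, the *side trees* rooted at the path's nodes are independent copies of $\mathcal T$.

## 3. THE CRITICAL FRACTION

Let $q_t$ be the probability that $\mathcal T$ has no observed node within distance $t$ of its root:
$$q_0=1-\rho,\qquad q_t=(1-\rho)\,\mathrm e^{-d(1-q_{t-1})}.$$
Define
$$\Phi(\rho):=(\lambda-1)\sum_{k=1}^{2T}\ \prod_{j=0}^{k-1}\frac1{\lambda\,q_{\lfloor j/2\rfloor}} . \tag{2}$$
If $\lambda>1$, then $\Phi$ increases continuously and strictly from $1-\lambda^{-2T}$ to $\infty$. We let $\rho^\star$ be the solution of $\Phi(\rho^\star)=1$. If $\lambda\le1$, we set $\rho^\star=1$.

**Theorem 1 (converse).** *If $\rho\le\rho^\star$, then T1 and T2 are unsolvable. This holds for every $p\in(0,1]$, every filter (1), any excitations and noise, and any number of signals.*

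**Theorem 2 (intermittent links).** *Let $p<1$, and assume white excitation and a non-cancelling filter. If $\rho>\rho^\star$, then T1 and T2 are solvable in polynomial time from $(\log N)^{O(1)}$ signals. The estimator uses $d,\theta,\rho,T,c_0$, but neither the filter nor $p$.*

The threshold thus depends on the filter only through its order, and does not depend on $p<1$. No low-pass property is needed. For $T=1$ and $\lambda>1$, solving (2) gives
$$\rho^\star=\frac{\lambda+1-\sqrt{(\lambda-1)(\lambda+3)}}{2\lambda}.$$
For example, if $d=4$ and $\theta^2=1/2$, then $\rho^\star\approx0.191,\ 0.022,\ 0.0034$ for $T=1,2,3$.

**Theorem 3 (static links).** *Let $p=1$ and $\lambda>1$.*

*(a) If $T\ge2$, there is $\rho^\circ>\rho^\star$, depending only on $d,\theta,T$, such that T1 and T2 are unsolvable for all $\rho<\rho^\circ$. This holds for every adjacency or Laplacian filter and any number of signals.*

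*(b) For the diffusion in Proposition 1(b) with white excitation, both tasks are solvable in polynomial time from $(\log N)^{O(1)}$ signals in each of these cases:*

- *$T=1$ and $\rho>\rho^\star$;*
- *$d\theta^4>1$ and $\rho>(1-1/(d\theta^4))^{-4}\rho^\star$;*
- *$d\theta^4<1$ and $\rho>C\rho^\star$, where $C$ depends only on $d,\theta$.*

For this diffusion with $T\ge2$ and $\rho^\star<\rho<\rho^\circ$, any positive rate of link failure makes an impossible task efficiently solvable. The loss from static links is bounded uniformly in $T$ when $d\theta^4\ne1$, and it vanishes as $d\theta^4\to\infty$.

## 4. LIMITS SET BY THE HIDDEN NODES

### 4.1. Visible paths

Let $\Omega$ be the set of nodes within distance $T-1$ of $V_{\sf obs}$. Call an edge *visible* if it meets $\Omega$. The observed rows of $\boldsymbol H_r$ depend only on the active visible edges. Hence the data of both tasks can be simulated from $\mathcal G:=(V_{\sf obs},\text{visible edges})$.

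Consider a path $v_0,\dots,v_\ell$ from the root of $\mathcal T$. Let $X_j$ be the smallest depth of an observed node in the side tree of $v_j$, and put $R_j=\max(T-X_j,0)$. The radii $R_j$ are i.i.d., with $\mathbb P(R_j\le r)=q_{T-1-r}$ for $0\le r<T$. Also $R_j=T$ exactly when $v_j$ is observed.

An edge of the path is visible exactly when it is covered by one of the intervals $[j-R_j,j+R_j]$. Let $Q_\ell$ be the probability that all $\ell$ edges are covered.

**Lemma 1.** *There is $z_\star>1$ with $Q_\ell\asymp z_\star^{-\ell}$. Moreover, $\lambda-z_\star$ has the sign of $\Phi(\rho)-1$.*

*Proof.* Let $\omega_k$ be the probability that the intervals centered at $1,\dots,k$ cover neither $[0,1]$ nor $[k,k+1]$, with $\omega_0=1$. Then $\omega_k=\prod_{j=1}^k\mathbb P(R_j\le\min(j-1,k-j))$. So $\omega_k/\omega_{k-1}=q_{T-\lceil k/2\rceil}$ for $k\le2T$, and $\omega_k=\omega_{2T}$ afterwards. Therefore
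$$(1-z)\sum_{k\ge0}\omega_kz^k=1-\Psi(z),\qquad \Psi(z):=\sum_{k=1}^{2T}(\omega_{k-1}-\omega_k)z^k. \tag{3}$$
The coefficients of $\Psi$ are positive and $\Psi(1)<1$. So $\Psi(z_\star)=1$ has a unique positive solution, and $z_\star>1$. Rearranging gives $\Psi(\lambda)-1=\omega_{2T}\lambda^{2T}(\Phi(\rho)-1)$, which proves the second claim.

Let $b_k$ be the probability that the event defining $\omega_k$ occurs and that the same intervals cover $[1,k]$. Splitting at the first uncovered edge after $[0,1]$ gives $\omega_k=\sum_{j=1}^kb_j\omega_{k-j}$. By (3), $b_k=g_{k-1}-g_k$, where $\sum_k g_kz^k=1/(1-\Psi(z))$. By the renewal theorem, $z_\star^kg_k$ has a positive limit. Since $z_\star>1$, so does $z_\star^kb_k$.

Clearly $b_{\ell+1}\le Q_\ell$. Conversely, extend a covered path at each end by one node of radius $T$ and then $T$ nodes of radius zero. This gives $b_{\ell+2T+3}\ge(\rho\,q_{T-1}^T)^2Q_\ell$. ∎

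### 4.2. Proof of Theorem 1

We use the following known bound [13, 14], and include its proof.

**Lemma 2.** *On a finite tree with a uniform root label, let the edge products be independent with means $\theta_e$. Let $m$ be the posterior mean of the root label given the labels on a set of leaves. Then $\mathbb Em^2$ is at most the probability that the root is connected to that set when edges are kept independently with probabilities $\theta_e^2$.*

*Proof.* Crossing an edge multiplies a posterior mean by $\theta_e$. Two branches with means $m_1,m_2$ combine to $m=(m_1+m_2)/(1+m_1m_2)$. Their magnitudes $a,b$ are independent, and given these, their signs agree with probability $(1+ab)/2$. For $ab<1$,
$$\mathbb E[1-m^2\mid a,b]=\frac{(1-a^2)(1-b^2)}{1-a^2b^2}\ge(1-a^2)(1-b^2),$$
and the inequality is trivial for $ab=1$. Induct from the leaves. ∎

*Reduction to the tree.* Breadth-first search from $V_{\sf obs}$ shows that observing $\mathcal G$ amounts to observing exactly the pairs that meet $\Omega$. The posterior of the labels is therefore proportional to
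$$\prod_{uv\text{ visible}}(1+\theta_N\sigma_u\sigma_v)\ \exp\Big(\beta_N\Big[\Big(\sum_{u\in V}\sigma_u\Big)^2-\Big(\sum_{u\notin\Omega}\sigma_u\Big)^2\Big]\Big), \tag{4}$$
where $\theta_N\to\theta$ and $\beta_N=O(1/N)$. By the local limit, both sums are $o(N)$ in probability. Changing a bounded number of labels thus changes the exponential by a factor $1+o(1)$.

For a node $u$, let $\mathcal U$ be the set of nodes at distance less than $\ell$ from $u$ along visible edges. By (4), $\mathbb E[\sigma_u\mid\mathcal G,\boldsymbol\sigma_{V\setminus\mathcal U}]$ converges in law to the posterior mean of the root on the visible component of $\mathcal T$, given the labels at depth $\ell$.

Keep each visible edge of $\mathcal T$ with probability $\theta^2$. Let $x_\ell$ be the probability that the root's cluster reaches depth $\ell$. All but a vanishing fraction of nodes $v$ lie outside $\mathcal U$. So, by Lemma 2, every estimator satisfies
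$$\mathbb E[\text{overlap}^2]\le\frac1{N^2}\sum_{u,v}\mathbb E\big|\mathbb E[\sigma_u\sigma_v\mid\mathcal G]\big|\le\sqrt{x_\ell}+o(1). \tag{5}$$
It remains to show that the cluster is almost surely finite.

*Extinction.* If $\rho\le\rho^\star$, then $\lambda\le z_\star$. Let $Y_\ell$ count the visible edges leading from depth $\ell-1$ of the cluster to depth $\ell$. By Lemma 1, $\mathbb EY_\ell=\theta^{-2}\lambda^\ell Q_\ell\le C$. Fatou's lemma gives $\liminf Y_\ell<\infty$ almost surely.

Given the marked tree and the earlier edge states, the cluster has no node at depth $\ell$ with probability $(1-\theta^2)^{Y_\ell}$. These probabilities have infinite sum almost surely. Lévy's conditional Borel–Cantelli lemma gives extinction, including at $\rho=\rho^\star$. ∎

### 4.3. Proof of Theorem 3(a)

Static signals cannot resolve some visible structures. Say that an observed node $i$ has a *fork* if the edges meeting its ball of radius $T-1$ form the following tree. A path of length $T-2$ leads from $i$ to a node with two children. One of these has two children, and the other has one. The three nodes at depth $T$ are *tips*, and the others are *inner nodes*. We also require that no other observed node is inner or lies within distance $T-1$ of a tip.

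There are three ways to attach the tips, according to which one has no sibling. They give the same observed rows of $\boldsymbol H$. Indeed, no other observed row involves the fork's edges, the inner degrees are unchanged, and every tip has the same entry $\pm h_T$ in row $i$. They also give the same $\boldsymbol A_{\sf h,o}$, the same $\Omega$ and the same set of forks. Distinct forks have disjoint inner nodes. We may therefore reveal $\mathcal G$ only up to these choices.

In (4), the edge factors of each fork are now averaged over its three attachments. After the inner labels are summed out, each pair of tips has limiting correlation
$$\kappa=(\theta^2+2\theta^4)/3 .$$
A law on three signs that is invariant under a global flip is determined by its pair correlations. So the fork acts on its tips exactly as a three-edge star with edge means $\sqrt\kappa$.

Repeat the reduction to the tree with forks replaced by stars. Include in $\mathcal U$ the inner nodes of every fork that it touches. If $u$ is itself inner, reveal the attachment of its fork and leave that fork in place. In the limit the other attachments are independent and uniform, since the unlabeled local limit is that of an Erdős–Rényi graph, in which they are equally likely. Thus (5) holds for percolation on the modified tree.

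A path crosses a star with probability $\kappa^2$. Its average probability of crossing the original fork was $(\theta^4+2\theta^8)/3$. The ratio $\chi$ of these is less than one by strict convexity. The expected number of non-inner nodes in the cluster is therefore at most
$$\sum_\ell\lambda^\ell\,\mathbb E\big[\chi^{J};\ v_0,\dots,v_\ell\text{ is covered}\big], \tag{6}$$
where $J$ counts the replaced forks that the path crosses. We show that (6) is finite slightly above $\rho^\star$.

Cut a path with observed endpoints into *stretches* at its observed nodes. Since $T$ is the largest radius, the path is covered exactly when each stretch is covered by its own intervals. Let $a_k$ be the probability that the first stretch has length $k$ and is covered, given that $v_0$ is observed. Put $\Lambda_\rho(z)=\sum_ka_kz^k$.

The coefficients of $1/(1-\Lambda_\rho)$ lie between $\rho Q_\ell$ and $Q_\ell/\rho$. Lemma 1 then gives $\Lambda_{\rho^\star}(\lambda)=1$. The function $\Lambda_{\rho^\star}$ is rational, because a finite automaton can check coverage from the sequence of radii. Its coefficients are nonnegative, so its radius of convergence is a pole and must exceed $\lambda$.

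For any $\epsilon>0$ and $\rho$ near $\rho^\star$, each radius has probability at most $1+\epsilon$ times its probability at $\rho^\star$. So $\Lambda_\rho(\lambda)\le\Lambda_{\rho^\star}((1+\epsilon)\lambda)$, and $\limsup_{\rho\to\rho^\star}\Lambda_\rho(\lambda)\le1$.

Call a stretch *special* if its radii are $T,0,\dots,0,1,0,\dots,0,T$, with $T$ zeros on each side, and the side tree of its middle node completes a fork whose sibling tips are that node's two path neighbors. A special stretch is covered and crosses a fork. Its probability $a^\circ(\rho)$ is positive and continuous. Hence, for $\rho$ near $\rho^\star$,
$$\widetilde\Lambda:=\Lambda_\rho(\lambda)-(1-\chi)\,a^\circ(\rho)\,\lambda^{2T+2}<1 .$$
Appending an observed node to each end of a path preserves coverage and creates at most two special stretches. Thus (6) is at most $C/(1-\widetilde\Lambda)<\infty$. The cluster is finite, and (5) finishes the proof. ∎

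## 5. BLIND AND SEMI-BLIND INFERENCE

The method first extracts short path lengths and overlaps from the signals. It joins these into a sparse matrix $\boldsymbol W$ of long-range relations. It then uses a few held-out edges to turn $\boldsymbol W$ into a global partition.

### 5.1. Link counts

Suppose $p<1$. For observed $i,j,l$ with $i,l\ne j$, let $f_{ijl}$ be the probability, given $G$, that both $i$ and $l$ are within distance $2T$ of $j$ in $G_r$. Define the *link count* $D_{ijl}=k$ if $f_{ijl}=p^k$ for an integer $1\le k\le4T$, and leave it undefined otherwise. Put $D_{ij}=D_{iji}$ and $D_{ii}=0$.

On a forest, $D_{ij}$ is the distance when that is at most $2T$. If $D_{ij}$ and $D_{jl}$ are defined, then $D_{ijl}$ is the number of edges in the union of the two paths.

For $p=1$, the link counts are only the distances $D_{ij}=\mathrm{dist}_G(i,j)$ that are at most $2T$.

**Lemma 3.** *Under the assumptions of Theorem 2 or Theorem 3(b), all link counts can be computed w.h.p. from $(\log N)^{O(1)}$ signals.*

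*Proof.* W.h.p. every ball of radius $2T$ contains at most one cycle. Any two nodes are then joined by at most two paths of length at most $2T$.

Let $p<1$. Use $\lceil\log^2N\rceil$ epochs of $\lceil(\log N)^{4c_0+2}\rceil$ signals each. By Bernstein's inequality, w.h.p. every off-diagonal sample covariance is within $o((\log N)^{-c_0})$ of the entry of $\boldsymbol H_r\boldsymbol H_r^\top$. That entry vanishes beyond distance $2T$. Thresholding therefore identifies the observed pairs within distance $2T$ in each $G_r$.

Frequencies over the epochs estimate all $f_{ijl}$ within $O((\log N)^{-1/2})$, by Hoeffding's inequality. The smallest positive $f_{iji}$ is w.h.p. $p^{2T}$, which gives $p$ to the same accuracy. Each $f_{ijl}$ involves at most $8T$ edges, so it belongs to a finite set depending only on $p,T$. Comparing with the estimated powers of $p$, at tolerance $(\log N)^{-1/4}$, is thus exact for large $N$.

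For the static diffusion, the noiseless covariance is $(\boldsymbol I-\alpha\boldsymbol L)^{2T}$. This is the transition matrix of $2T$ steps of a lazy walk. At distance $k\le2T$, its entry lies between $4^{-T}\alpha^k$ and $2\cdot4^T\alpha^k$. For the lower bound, follow a shortest path and then stay. For the upper bound, sum over the loop erasure of the walk and the times at which its edges are crossed. Since $\alpha\to0$, a covariance estimate with error $o(\alpha^{2T})$ determines $k$. ∎

### 5.2. From a sparse matrix to a partition

In the next lemma, $\boldsymbol\sigma\in\{\pm1\}^n$ and $\boldsymbol\tau\in\{\pm1\}^{n'}$ are deterministic, with $n,n'\le N$.

**Lemma 4.** *Let $\boldsymbol W\in\{0,1\}^{n\times n}$ and $\boldsymbol U\in\{0,1\}^{n'\times n}$ be deterministic, with row and column sums at most a constant $\Delta$. Write $\boldsymbol\sigma^\top\boldsymbol W\boldsymbol\sigma=sN$ and $\|\boldsymbol W\|_F^2=FN$. Let $k=\lceil\log N\rceil$. Let $\boldsymbol B_1,\dots,\boldsymbol B_k$ be independent matrices with independent entries, with mean $\gamma\boldsymbol\sigma\boldsymbol\sigma^\top/(kN)$ and entry variances at most $\nu/(kN)$.*

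*Suppose that $|\gamma|,\nu,|s|,F,n/N$ and $|\boldsymbol\tau^\top\boldsymbol U\boldsymbol\sigma|/N$ stay in a compact subset of $(0,\infty)$, and that*
$$\xi:=\nu F/(\gamma s)^2\le\mathrm e^{-2}.$$
*Then for every $\eta>0$ there is $\delta>0$ such that, from $\boldsymbol U,\boldsymbol W$ and the $\boldsymbol B_c$, one can compute signs $\widehat{\boldsymbol\tau}$ with $|\boldsymbol\tau^\top\widehat{\boldsymbol\tau}|\ge\delta N$ with probability at least $1-\eta$ for large $N$.*

*Proof.* Call $1,\dots,k$ colors, and sum over their orderings $\pi$:
$$\boldsymbol Z=\sum_\pi\boldsymbol U\boldsymbol B_{\pi(1)}\boldsymbol W\boldsymbol B_{\pi(2)}\boldsymbol W\cdots\boldsymbol W\boldsymbol B_{\pi(k)}\boldsymbol I. \tag{7}$$
Put $\mu=k!\,(\gamma s/k)^k$. Independence gives
$$\mathbb E\,\boldsymbol\tau^\top\boldsymbol Z\boldsymbol\sigma=\mu\,(\boldsymbol\tau^\top\boldsymbol U\boldsymbol\sigma)\,n/(sN),$$
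whose magnitude is of order $|\mu|N$. We claim that
$$\operatorname{Var}(\boldsymbol\tau^\top\boldsymbol Z\boldsymbol\sigma)=o(\mu^2N^2),\qquad\mathbb E\|\boldsymbol Z\|_F^2=O(\mu^2). \tag{8}$$

*Expansion.* Both second moments are sums over two orderings $\pi,\pi'$. For each color $c$, the expectation $\mathbb E[B_c(a,b)B_c(a',b')]$ is the product of the means, plus a variance if $(a,b)=(a',b')$. Let $\mathcal J$ be the set of colors at which the variance is chosen, and let $j=|\mathcal J|$.

Call the factors $\boldsymbol U,\boldsymbol W,\dots,\boldsymbol W,\boldsymbol I$ of each ordering its *links*. A color outside $\mathcal J$ leaves four *loose ends* of links, each weighted by a sign. A color in $\mathcal J$ creates two *joints*, its row and column indices. Each joint is shared by one link of each ordering. The links therefore form disjoint paths and cycles.

Split $\mathcal J$ into *runs*, the maximal strings of its colors that appear consecutively in both orderings. Cycles with two joints correspond to consecutive colors within a run. Every other cycle has at least four joints, and we call it *long*.

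A $\boldsymbol W$-link with two loose ends factors out and sums to exactly $sN$. In what remains, take absolute values and bound each variance by $\nu/(kN)$. A cycle of two $\boldsymbol W$-links then contributes $FN$. Any other path or cycle with $t$ links contributes at most $\Delta^tN$.

*The variance.* Here the outer indices are loose ends, and $\mathcal J=\emptyset$ gives the squared mean. Suppose there are $r\ge1$ runs. There are $2(k-j)+2$ paths and $j-r$ cycles with two joints. Only $2r$ joints remain, so there are at most $r/2$ long cycles. All but $O(r)$ links are $\boldsymbol W$-links that have two loose ends or lie on a two-joint cycle. The term is thus at most
$$C^{r+1}N^{2-r/2}(\gamma s/k)^{2k}(k\xi)^j .$$
There are $k!$ choices of $\pi$ and at most $k^{2r}$ placements of the runs in $\pi$. Given these, the number of choices of $\pi'$ is at most
$$(k-j+r)!\le k^r\,k!\,(\mathrm e/k)^j .$$
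Since $\mathrm e\xi\le1/\mathrm e$, the variance is at most $\mu^2N^2\sum_{r\ge1}C^{r+1}k^{3r}N^{-r/2}=o(\mu^2N^2)$.

*The Frobenius norm.* Now the two outer indices are joints. Treat them as a start symbol and an end symbol that belong to runs but are not counted in $j$. If one run contains everything, then $\pi=\pi'$, and these terms total at most
$$CN\,k!\,(\nu F/k)^k\le CN(\mathrm e\xi)^k\mu^2\le C\mu^2 .$$

Otherwise, let the first run contain $a\ge0$ colors and the last $b\ge0$, with $r$ runs between them. There are $2(k-j)$ paths, $j-r$ cycles with two joints, and $2r+2$ remaining joints. For $r=0$ there is no long cycle. For $r=1$ there is none either, since it would need a link from the end of the middle run to its own beginning. For $r\ge2$ there are at most $\lfloor(r+1)/2\rfloor\le2r/3$. The same count, with $j\ge a+b$, bounds these terms by
$$\mu^2\sum_{a,b,r\ge0}C^{r+1}k^{3r}N^{-r/3}\mathrm e^{-a-b}=O(\mu^2).$$
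This proves (8).

*Rounding.* Let $\boldsymbol v=\boldsymbol Z\boldsymbol g$ with $\boldsymbol g$ standard Gaussian. By (8), w.h.p. $\|\boldsymbol Z^\top\boldsymbol\tau\|\ge|\mu|\sqrt N/C$, while $\mathbb E\|\boldsymbol v\|^2\le C\mu^2$. Gaussian anti-concentration and Markov's inequality give a $\delta_1>0$ such that $|\boldsymbol\tau^\top\boldsymbol v|\ge\delta_1\sqrt N\|\boldsymbol v\|>0$ with probability at least $1-\eta/2$.

Rescale so that $\|\boldsymbol v\|^2=N$, and clip the entries at $\pm2/\delta_1$. This changes $\boldsymbol v$ by at most $\delta_1N/2$ in $\ell_1$ norm. Draw independent signs whose means are $\delta_1/2$ times the clipped entries. Their inner product with $\boldsymbol\tau$ has magnitude at least $(\delta_1^2/4-o(1))N$ w.h.p. ∎

### 5.3. Holding out edges

Let $\mathcal T_\epsilon$ be $\mathcal T$ with each edge between two observed nodes deleted independently with probability $\epsilon$. A *local rule* builds a zero-one matrix $\boldsymbol W$ on the observed nodes from link counts. Its $(i,j)$ entry depends only on link counts within a fixed distance of $i$, and vanishes for $j$ beyond that distance. On $\mathcal T_\epsilon$, with root $o$, define
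$$F=\mathbb E\sum_jW_{oj},\qquad s=\mathbb E\sum_jW_{oj}\sigma_o\sigma_j ,$$
where the sums are zero if $o$ is hidden.

**Proposition 2.** *Suppose that the link counts of $G$ are available. Suppose also that, for every sufficiently small $\epsilon$, there are local rules with arbitrarily large $s^2/F$. Then T1 and T2 are solvable.*

*Proof.* Fix a small $\epsilon$ and a rule with $s^2/F>30/(\epsilon\lambda)$. Set to zero all rows and columns with more than $\Delta$ ones. By dominated convergence, the inequality persists for large $\Delta$.

Mark each observed pair independently with probability $\epsilon$. *Hold out* the marked pairs with $D_{ij}=1$, and remove them from $G$ to obtain $G'$.

*Link counts of $G'$.* Call a cycle short if its length is at most $4T$. The number of nodes within distance $10T$ of a short cycle has bounded expectation. So, except with a probability that tends to zero with $\epsilon$ uniformly in $N$, no marked pair consists of two such nodes.

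On this event the held-out pairs are exactly the marked edges, and paths of length at most $2T$ near them are unique. Such a path from $i$ to $j$ uses a held-out edge $ab$ exactly when $D_{ia}+1+D_{bj}=D_{ij}$ for one orientation of $ab$. Erasing the link counts that involve these pairs $ij$ gives exactly the link counts of $G'$. Compute $\boldsymbol W$ from them.

*Independence.* Give each held-out edge a uniform color in $\{1,\dots,k\}$ and a uniform orientation. Write
$$-\log(1-P_{uv})=\varphi_0+\varphi_1\sigma_u\sigma_v,$$
where $N\varphi_0\to d$ and $N\varphi_1\to d\theta$. Realize $G$ as the support of a multigraph with independent Poisson multiplicities of these means.

In an ideal experiment, each copy of an edge between observed nodes is held out, colored and oriented independently. The expected number of multiple edges is bounded. So the actual and ideal experiments can be coupled to agree with probability $1-O(\epsilon)$.

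Condition on the labels and $V_{\sf obs}$. In the ideal experiment, Poisson splitting makes $G'$ and all oriented colored edge counts independent. Arrange the counts of color $c$ in a matrix. Fill its diagonal with simulated Poisson variables of mean $\epsilon(\varphi_0+\varphi_1)/(2k)$, and subtract $\epsilon\varphi_0/(2k)$ from every entry. The resulting $\boldsymbol B_c$ are as in Lemma 4, with $\gamma\to\epsilon d\theta/2$ and $\nu=\epsilon d$.

*Conclusion.* For T1, take $\boldsymbol U=\boldsymbol I$. For T2, take $\boldsymbol A_{\sf h,o}$ with its rows and columns of sum above $\Delta$ set to zero. The latter choice plays the role of the Nyström step in [1]. In either case $\boldsymbol U$ is determined by $G'$.

Let $\boldsymbol\tau$ be the labels to be inferred. By the local limit of $G'$, the quantity $\boldsymbol\tau^\top\boldsymbol U\boldsymbol\sigma/N$ has a nonzero limit, and the empirical $s,F$ converge to their values on $\mathcal T_\epsilon$. Since $30>4\mathrm e^2$, we have $\xi\le\mathrm e^{-2}$ w.h.p. Apply Lemma 4 conditionally on $G'$. All failure probabilities can be made arbitrarily small. ∎

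### 5.4. Proofs of Theorems 2 and 3(b)

In a forest, consider observed nodes $i_0,\dots,i_K$ whose consecutive distances are at most $2T$. For $0<a<K$, let $t_a$ be the number of edges shared by the paths from $i_a$ to $i_{a-1}$ and to $i_{a+1}$. Put $t_0=t_K=0$. Call the sequence a *chain* if all the gaps
$$D_{i_{a-1}i_a}-t_{a-1}-t_a$$
are positive.

The segments between successive branch points have these lengths, and they join without backtracking. Hence $\mathrm{dist}(i_0,i_K)$ is the sum of the gaps.

**Intermittent links.** The overlaps are available, because
$$t_a=D_{i_{a-1}i_a}+D_{i_ai_{a+1}}-D_{i_{a-1}i_ai_{a+1}} .$$
Set $W_{ij}=1$ if some chain from $i$ to $j$ has gaps summing to $\ell$. Then $s=\theta^\ell F$.

Every covered path of length $\ell$ with observed endpoints yields such a chain. To see this, choose a minimal family of intervals that covers the path and includes the intervals centered at its endpoints. The endpoint intervals have the largest radius, so no member of the family contains another. When the members are ordered by their centers $j_0<\dots<j_K$, consecutive ones must therefore meet. All their radii are positive, so
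$$X_{j_{a-1}}+(j_a-j_{a-1})+X_{j_a}\le2T .$$
Let $i_a$ be a nearest observed node in the side tree of $v_{j_a}$. These nodes form a chain with $t_a=X_{j_a}$ and gaps $j_a-j_{a-1}$.

The chain uses at most $2T\ell$ edges. Observing the endpoints can only help coverage, so $F\ge\rho^2d^\ell Q_\ell(1-\epsilon)^{2T\ell}$. By Lemma 1,
$$s^2/F=\theta^{2\ell}F\ge C^{-1}\big(\lambda(1-\epsilon)^{2T}/z_\star\big)^\ell .$$
If $\rho>\rho^\star$, this tends to infinity with $\ell$ for every small $\epsilon$. Lemma 3 and Proposition 2 prove Theorem 2. ∎

**Static links, $T=1$.** A positive overlap forces $\mathrm{dist}(i_{a-1},i_{a+1})\le2$, in which case $t_a$ is determined by the three distances. Otherwise $t_a=0$. The same rule therefore applies whenever $\rho>\rho^\star$.

**Static links, general $T$.** We use two rules that need only distances.

*First rule.* Set $W_{ij}=1$ if $i,j$ are joined by a sequence of $K$ steps, each of distance exactly $2T$, in which nodes two steps apart have distance greater than $2T$. Then each $t_a<T$, so the sequence is a chain. Its paths form a tree with $2TK-\sum_at_a$ edges, whose shape is determined by the $t_a$. Summing over the overlaps gives
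$$F\le\rho\big(\rho\,d^{2T}\,d/(d-1)\big)^K .$$
All selected pairs are at even distance, so they contribute nonnegatively to $s$. Chains without overlap are determined by their endpoints, and they give
$$s\ge\rho\big(\rho\,(d\theta)^{2T}(1-\epsilon)^{2T}\big)^K .$$
Thus Proposition 2 applies if
$$\rho>\lambda^{-2T}\,d/(d-1). \tag{9}$$

*Second rule.* Fix $1\le j\le T$. Require $K$ steps of distance $2T-j$, with nodes two steps apart at distance exactly $2T$. This forces every interior overlap to be $T-j$, and the endpoints to be at distance $2T+(K-2)j$.

Let $\psi$ be the probability that $\mathcal T$ has an observed node at depth exactly $T-j$. Consider paths of length $2T+(K-2)j$ with observed endpoints. Such a path yields a chain if the side trees at positions $T,T+j,\dots,T+(K-2)j$ each contain an observed node at depth $T-j$. Therefore
$$s^2/F\ge C^{-1}\big(\lambda^j\psi\,(1-\epsilon)^{2T}\big)^K .$$
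The number $Y$ of observed nodes at that depth has mean $\rho d^{T-j}$. Summing over last common ancestors gives $\mathbb EY(Y-1)\le(\mathbb EY)^2d/(d-1)$. By the second moment inequality, $1/\psi\le d^{j-T}/\rho+d/(d-1)$. So Proposition 2 applies if
$$\rho\,\big(\lambda^j-d/(d-1)\big)>d^{j-T}. \tag{10}$$

*Comparison with $\rho^\star$.* Put $\zeta=d\theta^4=\lambda^2/d$. We have $\omega_{k-1}-\omega_k\le1-q_{T-\lceil k/2\rceil}$ and $1-q_t\le\rho d^t\,d/(d-1)$. At $\rho^\star$, the identity $\Psi(\lambda)=1$ therefore gives
$$1\le\rho^\star\,\frac{1+1/\lambda}{1-1/d}\;d^T\sum_{j=1}^T\zeta^j. \tag{11}$$

If $\zeta>1$, then $d^T\sum_j\zeta^j\le\lambda^{2T}/(1-1/\zeta)$. Since $d,\lambda>\zeta$, the right side of (9) is at most $(1-1/\zeta)^{-4}\rho^\star$.

If $\zeta<1$, then (11) gives $d^{-T}\le C\rho^\star$. Fix $j$ with $\lambda^j\ge1+d/(d-1)$. The condition $\rho>Cd^j\rho^\star$ implies $\rho>d^{j-T}$. This forces $j<T$ and gives (10). The proof of Theorem 3(b) is complete. ∎

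### 5.5. Computation complexity

The sample covariances take $n^2(\log N)^{O(1)}$ operations. W.h.p. each node has polylogarithmically many defined link counts, so $\boldsymbol W$ takes $N(\log N)^{O(1)}$ further operations.

The vector $\boldsymbol Z\boldsymbol g$ is computed by dynamic programming over subsets of colors. This needs $O(k2^k)=O(N^{\log2}\log N)$ multiplications by matrices that are sparse plus rank one. The total cost is $N^2(\log N)^{O(1)}$. The constants can be large, especially near $\rho^\star$.

## 6. CONCLUSION

For sparse symmetric two-community networks, equation (2) gives a fraction of observed nodes at or below which no filter of order $T$ permits weak recovery. Under white excitation it is the exact threshold for non-cancelling filters on intermittent links, and for first-order diffusion on static links. Static adjacency and Laplacian filters of higher order need strictly more observed nodes, because they do not reveal where certain paths branch. Their exact threshold remains open, as does the case of more than two communities.
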